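\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RLinf}{\mathcal{RL}_\infty}
\newcommand{\stab}{\mathcal{RH}_\infty}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\T}[1]{\mathcal{T}_{#1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}

\begin{document}

\title{Stable $\mathcal{H}_\infty$ Model Matching Subject to Delays,\\ One Coefficient at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stable discrete-time plant and a quadratically invariant delay pattern on a strongly connected graph, Matni showed that distributed $\Hinf$ synthesis reduces to a finite linear matrix inequality (LMI) test. We give a short, self-contained proof of this reduction that uses no transfer matrix factorization and does not invoke Nehari's theorem. Our test consists of the two centralized synthesis LMIs and one finite horizon inequality. Whenever it is passed, a single matrix completion supplies the next impulse response coefficient of the Youla parameter. The test is jointly convex in the filter and the norm bound, so the optimal norm is the value of one semidefinite program. We also recover Matni's distance and Hankel norm criteria in their original form.
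\end{abstract}

\section{Introduction}

Under quadratic invariance \cite{RL06}, an information constraint on the controller of a stable plant passes unchanged to the Youla parameter. The resulting model matching problem is convex but infinite dimensional. When the constraint comes from delays on a strongly connected graph, it involves only the first $N$ impulse response coefficients, and one can hope for an exact finite reduction.

For the $\mathcal{H}_2$ norm, Lamperski and Doyle \cite{LD} obtained such a reduction by splitting the parameter into a constrained finite impulse response (FIR) filter and a free, delayed tail.

For the $\Hinf$ norm, Matni \cite{M14} combined this splitting with the classical solution of the four-block problem \cite{F87}. His argument uses two inner-outer and two spectral factorizations to reach a distance problem, Nehari's theorem to reach a Hankel norm, and a realization together with a variational formula to reach a linear matrix inequality (LMI). The data of that LMI must be recomputed for each trial bound $\gamma$. Closely related finite convex reductions had been found by Sideris and Rotstein for time domain constraints over a finite horizon \cite{SR93,R93}. Later, R\"osinger and Scherer \cite{RS17} gave a convex framework for controllers with a parametric and a block-triangular dynamic part, which reaches more general delayed networks. Convex solvability is therefore known. Our contribution is the proof, and the form of the test that it produces.

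We prove the reduction for arbitrary stable real-rational model matching data by an induction on the horizon. Suppose that the first $L$ coefficients meet a norm bound over $L$ steps. Over $L+1$ steps, the next coefficient only connects the first measurement to the last control. If the first measurement is zero, the experiment is one uncontrolled step followed by the $L$ step experiment. If the last control is free, it is the $L$ step experiment followed by one fully informed step. The two centralized LMIs bound exactly these two single steps, and a matrix completion then gives the new coefficient. The proof assumes no synthesis, interpolation or factorization theorem, and it treats full information and output feedback at once.

The ingredients are classical. The completion lemma is Parrott's \cite{P78}, and extension by one coefficient at a time goes back to Schur and to \cite{AAK68}. The two centralized LMIs, and the way their unknowns are read off a closed loop storage function, come from \cite{GA94,IS94}. Tests made of two delay-free conditions and one finite horizon condition are familiar from dead-time control \cite{Mi03}.

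One limitation should be noted. The parameter that we construct is FIR, and its length may grow as $\gamma$ approaches the optimum. The size of the test does not. Once the test has selected the first $N$ coefficients, the tail can also be computed by any centralized method.

Section \ref{sec:problem} states the problem, and Section \ref{sec:review} proves the two elementary lemmas that we need. Section \ref{sec:main} proves the LMI characterization and then recovers the statements of \cite{M14}. Section \ref{sec:example} treats the three-player chain, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}
Time is discrete, and all state-space matrices are real.
\begin{itemize}
\item $\RLinf$ is the set of real-rational matrices without poles on the unit circle, and $\|\cdot\|_\infty$ is the supremum of the spectral norm $\|\cdot\|$ over that circle.
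\item $\stab$ is the set of proper stable members of $\RLinf$. We call $G$ bi-stable if $G,G^{-1}\in\stab$.
\item $G^\sim(z):=G(1/z)^\top$ and $\Delta_N:=z^{-N}$.
\item For $N\geq1$, $\mathcal{X}_N$ is the space of real FIR filters $V=\sum_{k=0}^{N-1}V_kz^{-k}$.
\item $\Gamma_F:\mathcal{H}_2\to\mathcal{H}_2^\perp$ is multiplication by $F$ followed by projection onto the positive powers of $z$.
\item We use the standard fact that the $\ell_2$ gain of a causal convolution equals the supremum of the norm of its transfer matrix over $|z|>1$.
\end{itemize}

\subsection{Model matching with a delay constraint}
Let $\T{1},\T{2},\T{3}\in\stab$ be given by
\begin{equation}
\begin{aligned}
\T{1}&=D_{11}+C_1(zI-A)^{-1}B_1,\\
\T{2}&=D_{12}+C_1(zI-A)^{-1}B_2,\\
\T{3}&=D_{21}+C_2(zI-A)^{-1}B_1,
\end{aligned}
\label{eq:data}
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ has spectral radius less than one. Every compatible triple in $\stab$ has such a realization. For a stable plant $P$ one takes $(\T{1},\T{2},\T{3})=(P_{11},P_{12},P_{21})$ with the plant's own matrices. The case $\T{3}=I$ is $C_2=0$, $D_{21}=I$.

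On a strongly connected graph every measurement reaches every agent within some number $N$ of steps. The constraint set is then
\[
\mathcal{S}=\mathcal{Y}\oplus\Delta_N\stab ,
\]
where the subspace $\mathcal{Y}\subset\mathcal{X}_N$ records who has received what before step $N$. If the delay pattern is quadratically invariant under $P_{22}$, controller synthesis is equivalent to the following problem \cite{RL06}, which is also the starting point of \cite{M14}.

\begin{problem}
Determine
\[
\alpha:=\inf\{\|\T{1}-\T{2}Q\T{3}\|_\infty : Q\in\mathcal{S}\},
\]
and for $\gamma>\alpha$ find $Q\in\mathcal{S}$ with $\|\T{1}-\T{2}Q\T{3}\|_\infty\leq\gamma$.
\end{problem}

For $V\in\mathcal{X}_N$ we write
\[
\alpha(V):=\inf_{D\in\stab}\|\T{1}-\T{2}(V+\Delta_ND)\T{3}\|_\infty ,
\]
so that $\alpha=\inf_{V\in\mathcal{Y}}\alpha(V)$.

\section{A Review of Two Elementary Lemmas}
\label{sec:review}

The first lemma is the strict, finite dimensional case of Parrott's theorem \cite{P78}. The second is one half of the bounded real lemma, proved by the available storage argument of \cite{W72}.

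\begin{lem}
\label{lem:completion}
Let $M$, $B$, $C$ be linear maps between finite dimensional real inner product spaces such that
\begin{enumerate}
\item[(a)] $|Mv|<|v|$ for every nonzero $v\in\ker C$;
\item[(b)] for every $v\neq0$ there is $u$ with $|Mv+Bu|<|v|$.
\end{enumerate}
Then some linear map $\Theta$ satisfies $|(M-B\Theta C)v|<|v|$ for all $v\neq0$.
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}B)^\perp$. By (b), the quadratic form $d(v):=|v|^2-|\Pi Mv|^2$ is positive definite. Write $v=a+b$, with $a\in\ker C$ and $b$ in the $d$-orthogonal complement of $\ker C$. Since $C$ is injective on that complement, $b$ is a linear function of $Cv$. We can therefore choose $\Theta$ with $B\Theta Cv=(I-\Pi)Mb$. Then $(M-B\Theta C)v=\Pi Mv+(I-\Pi)Ma$, and
\begin{align*}
|v|^2-|(M-B\Theta C)v|^2&=d(v)-|(I-\Pi)Ma|^2\\
&=d(b)+|a|^2-|Ma|^2 .
\end{align*}
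By (a), this is positive for $v\neq0$.
\end{proof}

\begin{lem}
\label{lem:storage}
Consider a stable linear system with state $\chi$, input $w$, output $e$, and $\Hinf$ norm less than $\gamma$. There is a positive definite quadratic form $W$ such that, whenever $(\chi_0,w_0)\neq0$,
\[
W(\chi_1)<W(\chi_0)+\gamma|w_0|^2-\gamma^{-1}|e_0|^2 .
\]
\end{lem}
\begin{proof}
By stability,
\[
J(\chi_0,w):=\sum_{t\geq0}\big(\gamma^{-1}|e_t|^2-(\gamma-\delta)|w_t|^2+\delta|\chi_t|^2\big)
\]
is a bounded quadratic form in $\chi_0$ and $w\in\ell_2$. For small $\delta>0$, the norm bound gives $J(0,w)\leq-\delta\|w\|_2^2$. Completing the square shows that $W(\chi_0):=\max_wJ(\chi_0,w)$ is a quadratic form, and $W(\chi_0)\geq J(\chi_0,0)\geq\delta|\chi_0|^2$. Fixing $w_0$ and maximizing over $w_1,w_2,\dots$ gives the inequality, with margin $\delta(|\chi_0|^2+|w_0|^2)$.
\end{proof}

\section{Delay Constrained $\Hinf$ Synthesis}
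\label{sec:main}

\subsection{The LMI Characterization}

Put
\[
\cG:=\begin{bmatrix}A&B_1\\C_1&D_{11}\end{bmatrix},\quad
\cB:=\begin{bmatrix}B_2\\D_{12}\end{bmatrix},\quad
\cC:=\begin{bmatrix}C_2&D_{21}\end{bmatrix}.
\]
Given coefficients $Q_0,Q_1,\dots$, consider the system
\begin{gather}
\begin{bmatrix}x_{t+1}\\e_t\end{bmatrix}=\cG\begin{bmatrix}x_t\\w_t\end{bmatrix}+\cB u_t,
\label{eq:plant}\\
s_{t+1}=As_t+B_1w_t,\qquad y_t=\cC\begin{bmatrix}s_t\\w_t\end{bmatrix},
\label{eq:copy}\\
u_t=-\sum_{k=0}^tQ_ky_{t-k},
\label{eq:law}
\end{gather}
started with $s_0=x_0$. Thus $s$ is the uncontrolled state. For $x_0=0$, the map $w\mapsto e$ is $\T{1}-\T{2}Q\T{3}$. The test involves the following matrices.
\begin{itemize}
\item $M_L$ is the matrix of the $L$ step map
\[
(x_0,w_0,\dots,w_{L-1})\mapsto(x_L,e_0,\dots,e_{L-1}).
\]
It depends only on $Q_0,\dots,Q_{L-1}$. The dependence is affine, because $y$ does not depend on $u$. We write $M_N(V)$ when $L=N$ and $Q_k=V_k$.
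\item The columns of $\cN_c$ and $\cN_b$ are bases of $\ker\cC$ and $\ker\cB^\top$. If a kernel is trivial, the corresponding inequality below is omitted.
\end{itemize}

\begin{thm}
\label{thm:main}
Let the stable data \eqref{eq:data}, $N\geq1$, $V\in\mathcal{X}_N$ and $\gamma>0$ be given. Then $\alpha(V)<\gamma$ if and only if there are symmetric $\Phi,\Psi\in\mathbb{R}^{n\times n}$ such that
\begin{gather}
\cN_c^\top\!\big(\cG^\top\!\diag(\Phi,\gamma^{-1}I)\cG-\diag(\Phi,\gamma I)\big)\cN_c<0,
\label{eq:L1}\\
\cN_b^\top\!\big(\cG\diag(\Psi,\gamma^{-1}I)\cG^\top\!-\diag(\Psi,\gamma I)\big)\cN_b<0,
\label{eq:L2}\\
\begin{bmatrix}\diag(\Phi,\gamma I)&M_N(V)^\top\\M_N(V)&\diag(\Psi,\gamma I)\end{bmatrix}>0.
\label{eq:L3}
\end{gather}
In particular, $\alpha<\gamma$ if and only if these LMIs are feasible in $\Phi$, $\Psi$ and $V\in\mathcal{Y}$.
\end{thm}

\begin{rem}
In \eqref{eq:L1} and \eqref{eq:L2}, $\gamma^{-1}$ multiplies a constant positive semidefinite matrix. A Schur complement therefore makes the test linear in $(\Phi,\Psi,V,\gamma)$ jointly, and $\alpha$ is the value of one semidefinite program. No rank or orthogonality assumption is made on the data.
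\end{rem}

We first read the LMIs along trajectories. Inequality \eqref{eq:L3} forces $\Phi,\Psi>0$. For such matrices, set
\begin{gather*}
\phi(x):=x^\top\Phi x,\qquad\psi(x):=x^\top\Psi^{-1}x,\\
\sigma_t:=\gamma|w_t|^2-\gamma^{-1}|e_t|^2 .
\end{gather*}
Then \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:L3} are equivalent to (I), (II) and (III$_N$) below, respectively.
\begin{itemize}
\item (I) If $(x_0,w_0)\neq0$ and $y_0=0$, so that $u_0=0$, then
\[\phi(x_1)<\phi(x_0)+\sigma_0.\]
\item (II) If $(x_0,w_0)\neq0$, then some $u_0$ in \eqref{eq:plant} gives
\[\psi(x_1)<\psi(x_0)+\sigma_0.\]
\item (III$_L$) If $(x_0,w_0,\dots,w_{L-1})\neq0$, then \eqref{eq:plant}--\eqref{eq:law} give
\[\psi(x_L)<\phi(x_0)+\sigma_0+\dots+\sigma_{L-1}.\]
\end{itemize}
The first equivalence is immediate, and the third is a Schur complement. For the second, let $\Lambda:=\diag(\Psi,\gamma^{-1}I)^{1/2}$ and $\Sigma:=\diag(\Psi,\gamma I)^{1/2}$. Condition (II) says that $\|\Pi\Sigma^{-1}\cG\Lambda\|<1$, where $\Pi$ projects orthogonally onto $(\operatorname{ran}\Sigma^{-1}\cB)^\perp=\Sigma\ker\cB^\top$. After transposition this reads $|\Lambda\cG^\top p|<|\Sigma p|$ for nonzero $p\in\ker\cB^\top$, which is \eqref{eq:L2}.

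The induction is contained in the next lemma.

\begin{lem}
\label{lem:extend}
If (I), (II) and (III$_N$) hold, then $Q_0,\dots,Q_{N-1}$ extend to a bounded sequence $(Q_k)_{k\geq0}$ that satisfies (III$_L$) for every $L\geq N$.
\end{lem}
\begin{proof}
\emph{One more coefficient.} Assume (III$_L$). Give the domain and codomain of $M_{L+1}$ the squared norms
\[
\phi(x_0)+\gamma\sum_{t=0}^L|w_t|^2,\qquad\psi(x_{L+1})+\gamma^{-1}\sum_{t=0}^L|e_t|^2 .
\]
Then (III$_{L+1}$) says that $|M_{L+1}v|<|v|$ for $v\neq0$. The new coefficient enters only through the term $-Q_Ly_0$ of $u_L$. Hence $M_{L+1}=M-BQ_LC$, where $M$ is the map for $Q_L=0$, $Cv=y_0$, and $Bu$ is the effect of adding $u$ to $u_L$. We check the hypotheses of Lemma \ref{lem:completion}.

(a) If $y_0=0$, then $u_0=0$, $s_1=x_1$, and $y_0$ contributes nothing to later controls. The system thus restarts at time $1$. By (III$_L$) and then (I),
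\[
\psi(x_{L+1})\leq\phi(x_1)+\sum_{t=1}^L\sigma_t\leq\phi(x_0)+\sum_{t=0}^L\sigma_t .
\]

(b) If $u_L$ is free, choose it by (II), taking $u_L=0$ when $(x_L,w_L)=0$. By (II) and then (III$_L$),
\[
\psi(x_{L+1})\leq\psi(x_L)+\sigma_L\leq\phi(x_0)+\sum_{t=0}^L\sigma_t .
\]

In each chain at least one inequality is strict when $v\neq0$. Lemma \ref{lem:completion} therefore supplies $Q_L$, and induction gives the whole sequence.

\emph{Boundedness.} For $v=(x_0,w_0)$, let $u_t[v]$ be the control obtained with $w_1=w_2=\dots=0$. The inequalities (III$_L$) bound $x_t$ and $e_t$ uniformly in $t$, so $\cB u_t[v]$ is bounded by \eqref{eq:plant}. The pair $v':=(Ax_0+B_1w_0,0)$ generates the measurements $y_1,y_2,\dots$ of $v$. Hence \eqref{eq:law} gives
\[
\cB Q_t\cC v=\cB u_{t-1}[v']-\cB u_t[v],\qquad t\geq1,
\]
and the sequence $\cB Q_t\cC$ is bounded. The maps $M_L$ depend only on these products. For $t\geq N$ we may therefore replace $Q_t$ by $\cB^\dagger(\cB Q_t\cC)\cC^\dagger$, where $\dagger$ is the pseudoinverse, and the resulting sequence is bounded.
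\end{proof}

Theorem \ref{thm:main} now follows.

\begin{proof}
\emph{Necessity.} Let $Q=V+\Delta_ND$ achieve a norm less than $\gamma$, and implement \eqref{eq:law} by a stable realization with state $\xi$. Together with \eqref{eq:plant} and \eqref{eq:copy}, this is a cascade of stable systems with state $(x,s,\xi)$. Take $W$ from Lemma \ref{lem:storage}, and define $\Phi,\Psi>0$ by
\[
\phi(x):=W(x,x,0),\qquad\psi(x):=\min_{s,\xi}W(x,s,\xi).
\]
One step from $(x_0,x_0,0)$ with $y_0=0$ ends at $(x_1,x_1,0)$, which gives (I). One step from the minimizer that defines $\psi(x_0)$ gives (II). Summing over $N$ steps from $(x_0,x_0,0)$ gives (III$_N$).

\emph{Sufficiency.} Replace
\[
(A,B_1,B_2,V_k,\gamma)\quad\text{by}\quad(rA,rB_1,rB_2,r^kV_k,\gamma').
\]
This leaves $\cN_c$ unchanged and turns $\cN_b$ into $\diag(r^{-1}I,I)\cN_b$. The LMIs are strict, so for some $r>1$ and $0<\gamma'<\gamma$ they still hold and $rA$ is stable. The new data realize $\T{i}(z/r)$.

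Apply Lemma \ref{lem:extend} to the new data. It gives $\tilde Q=\sum_k\tilde Q_kz^{-k}$ with bounded coefficients and $\tilde Q_k=r^kV_k$ for $k<N$. Setting $x_0=0$ in (III$_L$) and letting $L\to\infty$ shows that the $\ell_2$ gain of $w\mapsto e$ is at most $\gamma'$. Thus
\[
\|\T{1}(z/r)-\T{2}(z/r)\tilde Q(z)\T{3}(z/r)\|\leq\gamma',\qquad|z|>1 .
\]
The series $Q(z):=\tilde Q(rz)=\sum_kr^{-k}\tilde Q_kz^{-k}$ begins with $V$ and converges uniformly on the unit circle. By the last display with $|z|=r$, it achieves a norm of at most $\gamma'$. Every sufficiently long partial sum therefore has the form $V+\Delta_ND$ with $D\in\stab$ and achieves a norm less than $\gamma$.
\end{proof}

The proof gives the following procedure for any $\gamma>\alpha$.
\begin{enumerate}
\item Solve \eqref{eq:L1}--\eqref{eq:L3} for $\Phi$, $\Psi$ and $V\in\mathcal{Y}$.
\item Choose $r>1$ and $\gamma'<\gamma$ as in the proof.
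\item Generate $\tilde Q_N,\tilde Q_{N+1},\dots$ as in Lemma \ref{lem:extend}. Each coefficient requires only the solution of linear equations.
\item Stop at the first $L\geq N$ for which $\sum_{k<L}r^{-k}\tilde Q_kz^{-k}$ meets the bound $\gamma$. This filter lies in $\mathcal{S}$.
\end{enumerate}

\subsection{The Factorized Form}

The reduction to an LMI is now complete. In \cite{M14} the criterion is stated in terms of factorizations, and we recover that statement as well. Assume that $\T{2}$ has full column rank and $\T{3}$ has full row rank on the unit circle. This holds under the hypotheses of \cite{M14}, which give $D_{12}^\top\T{2}=D_{12}^\top D_{12}>0$ and $\T{3}D_{21}^\top=D_{21}D_{21}^\top>0$. The statement involves the following standard objects \cite{F87}, in which $U_o$, $Y_o$, $V_{co}$ and $Z_{co}$ are bi-stable.
\begin{enumerate}
\item $\T{2}=U_iU_o$ with $U_i^\sim U_i=I$, and $Y:=(I-U_iU_i^\sim)\T{1}$.
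\item If $\|Y\|_\infty<\gamma$, then $\gamma^2I-Y^\sim Y=Y_o^\sim Y_o$, and $\T{3}Y_o^{-1}=V_{co}V_{ci}$ with $V_{ci}V_{ci}^\sim=I$.
\item $Z:=U_i^\sim\T{1}Y_o^{-1}(I-V_{ci}^\sim V_{ci})$. If $\|Z\|_\infty<1$, then $I-ZZ^\sim=Z_{co}Z_{co}^\sim$.
\item $\hat R(V):=z^NZ_{co}^{-1}\big(U_i^\sim\T{1}Y_o^{-1}V_{ci}^\sim-U_oVV_{co}\big)$.
\end{enumerate}

\begin{thm}
\label{thm:factor}
Under these rank assumptions, let $V\in\mathcal{X}_N$.
\begin{enumerate}
\item $\alpha(V)<\gamma$ if and only if $\|Y\|_\infty<\gamma$, $\|Z\|_\infty<1$ and $\dist(\hat R(V),\stab)<1$. Hence $\alpha$ is the infimum of the $\gamma$ for which these conditions hold with some $V\in\mathcal{Y}$.
\item If $\gamma>\alpha$ or $\gamma>\alpha(V)$, and $D,X\in\stab$ satisfy $X=Z_{co}^{-1}U_oDV_{co}$ and $\|\hat R(V)-X\|_\infty\leq1$, then
\[\|\T{1}-\T{2}(V+\Delta_ND)\T{3}\|_\infty\leq\gamma.\]
\item The distance in 1) equals $\|\Gamma_{\hat R(V)}\|$.
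\end{enumerate}
\end{thm}

\begin{rem}
Parts 1) and 2) are Theorem 4 of \cite{M14}, with the dependence on $V$ written out. (There, $R$ is to be read as $\hat R$, and $\hat{\mathcal{T}}_1$ as $\T{1}-\T{2}V\T{3}$.) Theorem 3 of \cite{M14} is the case $\T{3}=I$, in which $V_{co}=Y_o^{-1}$, $V_{ci}=I$, $Z=0$ and $Z_{co}=I$. These two parts are a change of variables, and the two identities that prove them condense the computation of \cite{F87}. Part 3) is where \cite{M14} calls on Nehari's theorem. Here it follows from Theorem \ref{thm:main}.
\end{rem}

\begin{proof}
1) and 2). The map $D\mapsto X=Z_{co}^{-1}U_oDV_{co}$ is a bijection of $\stab$. Put
\begin{gather*}
E:=\T{1}-\T{2}(V+\Delta_ND)\T{3},\\
H:=U_i^\sim EY_o^{-1},\qquad F:=\hat R(V)-X .
\end{gather*}
Whenever the factors involved are defined, substitution gives $(I-U_iU_i^\sim)E=Y$, $H(I-V_{ci}^\sim V_{ci})=Z$ and $HV_{ci}^\sim=z^{-N}Z_{co}F$. On the unit circle $U_iU_i^\sim$ and $V_{ci}^\sim V_{ci}$ are orthogonal projections, so
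\begin{align*}
\gamma^2I-E^\sim E&=Y_o^\sim(I-H^\sim H)Y_o,\\
I-HH^\sim&=Z_{co}(I-FF^\sim)Z_{co}^\sim .
\end{align*}
If $\|E\|_\infty<\gamma$, we obtain in turn $\|Y\|_\infty<\gamma$, $\|H\|_\infty<1$, $\|Z\|_\infty<1$ and $\|F\|_\infty<1$. In particular the factors, which do not involve $V$, are defined for the values of $\gamma$ in 2). Conversely, when they are defined, the identities show that $\|F\|_\infty<1$ implies $\|E\|_\infty<\gamma$, and that $\|F\|_\infty\leq1$ implies $\|E\|_\infty\leq\gamma$.

3) Apply Theorem \ref{thm:main} to $(\T{1},\T{2},\T{3})=(0,-I,I)$, with no state, and to any $G\in\mathcal{X}_m$. Inequalities \eqref{eq:L1} and \eqref{eq:L2} are absent, and \eqref{eq:L3} reads $\|M_m(G)\|<\gamma$. Here $M_m(G)$ is the triangular Toeplitz matrix of $G$, which is also the nonzero part of $\Gamma_{z^mG}$. Therefore
\[
\dist(z^mG,\stab)=\inf_D\|G+\Delta_mD\|_\infty=\|\Gamma_{z^mG}\| .
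\]
Neither the distance nor the Hankel norm changes when a member of $\stab$ is added to the symbol, so the two agree on all real Laurent polynomials. Both are $1$-Lipschitz in $\|\cdot\|_\infty$, and the Fourier series of the rational matrix $\hat R(V)$ converges uniformly. They therefore agree at $\hat R(V)$.
\end{proof}

The LMI of \cite{M14} encodes $\|\Gamma_{\hat R(V)}\|<1$. Together with the checks on $Y$ and $Z$, it thus accepts exactly the same pairs $(\gamma,V)$ as \eqref{eq:L1}--\eqref{eq:L3}.

\section{Example}
\label{sec:example}

The output feedback three-player chain of \cite{M14} has
\[
A=\begin{bmatrix}.5&.2&0\\.2&.5&.2\\0&.2&.5\end{bmatrix},\qquad
\begin{aligned}
B_1&=C_1^\top=\begin{bmatrix}I&0\end{bmatrix},\\
D_{21}&=D_{12}^\top=\begin{bmatrix}0&I\end{bmatrix},
\end{aligned}
\]
with $B_2=C_2=I$ and $D_{11}=0$. Here $N=2$, $V_0$ is diagonal and $V_1$ is tridiagonal. The inequalities \eqref{eq:L1}--\eqref{eq:L3} have sizes $6$, $6$ and $30$, and contain $22$ scalar unknowns besides $\gamma$.

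The fully delayed case $V=0$ can be evaluated by hand. An orthogonal change of coordinates splits it into three scalar problems, one for each eigenvalue $a$ of $A$. Let $\gamma>1$ and $g:=\gamma^{-2}$. For positive $\Phi$ and $\Psi$, inequalities \eqref{eq:L1} and \eqref{eq:L2} become $\Phi,\Psi<\gamma p$, where $p$ is the positive root of
\[
p^2+(a^2-g)p-(1-g)=0 .
\]
Maximizing over $w_1$ and then $w_0$ in (III$_2$) shows that the test is feasible exactly when $\pi_2<1$, $\pi_1<1$ and $\pi_0<p$, where
\[
\pi_2:=\frac{g}{p},\qquad\pi_t:=g+\frac{a^2\pi_{t+1}}{1-\pi_{t+1}} .
\]
These conditions tighten as $a^2$ grows, so the eigenvalue $a=.5+.2\sqrt2$ decides. At $\gamma=2.210$ we find $p\approx.7108$ and $\pi_0\approx.7117$, and the test fails. At $\gamma=2.211$ we find $p\approx.7108$ and $\pi_0\approx.7105$, and it passes. Thus $\alpha(0)$ lies between these two values, consistent with the norm $2.213$ achieved numerically in \cite{M14}.

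\section{Conclusion}
\label{sec:conc}

For stable real-rational data, a constraint on the first $N$ coefficients of the Youla parameter leaves the two centralized $\Hinf$ LMIs unchanged. It alters only their coupling condition, in which the identity matrix is replaced by the $N$ step map $M_N(V)$. Necessity comes from a storage function, and sufficiency from one matrix completion per coefficient. We have not treated unstable plants, nor bounded the order of the resulting controller. Both are natural next questions for this argument.

\end{document}
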